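# A Short Proof of Convergence for GO-POLARS with Cooling

Claude

*Autonomous unpublished manuscript*

## Abstract

GO-POLARS with Cooling is a Simulated Annealing algorithm whose proposal matrix may change at every step. The main theorem of Gao's thesis concerns this algorithm on a finite set, with the Metropolis acceptance rule. It assumes a fixed, strongly connected, weakly reversible neighbourhood graph, with proposal probabilities uniformly bounded below on its edges. It states that if the global optimum is unique, some Cooling Schedule makes the chain strongly ergodic, with its limit concentrated on the optimum.

We give a short, self-contained proof. The states are ordered greedily, and a one-step inequality is checked for an explicit weighted sum of indicator functions.

Under the same assumptions on the proposals, the argument works for every non-increasing schedule that tends to zero and satisfies Hajek's divergence condition. When there are several optima, it gives convergence in probability to the set of optima.

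# Chapter 1. Introduction

A search that accepts only improvements can stop at a local minimum. Simulated Annealing avoids this by accepting some uphill moves, with a probability that falls as the temperature is lowered. Gao [1] adds this acceptance rule to Gradient Oriented Polar Random Search (GO-POLARS), which draws its candidates using gradient information. The resulting proposals need not be reversible or constant in time.

## 1.1 In pursuit of a simpler proof

Theorem 3.19 of [1] asserts that a convergent Cooling Schedule exists when the optimum is unique and conditions (WR) and (EC), recalled below, hold. The argument there tracks the stationary distributions of the individual transition matrices. It combines a theorem of Faigle and Kern, a subsequence extraction, a bound on ergodicity coefficients, a slowing of the schedule, and two general theorems on inhomogeneous chains.

We work directly with the law of the chain. We form nested sets

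$$\{\text{non-optimal states}\}=B_1\supset B_2\supset\dots\supset B_{n+1}=\emptyset$$

and show, by one inequality, that if the probability of $B_{k+1}$ tends to zero then so does that of $B_k$. No result from the literature is used in the proof.

## 1.2 Contents of this paper

Chapter 2 reviews earlier proofs and credits the ideas we borrow. Chapter 3 gives the set-up, followed by the whole proof in Section 3.2. Chapter 4 works through a three-state example, which also exposes a gap in the argument of [1]. Chapter 5 concludes.

# Chapter 2. Survey of Literature

## 2.1 Survey of Proofs

**Stationary distributions.** Mitra, Romeo and Sangiovanni-Vincentelli [2] and Anily and Federgruen [3] establish weak ergodicity, show that the stationary distributions $\pi(t)$ have summable increments, and apply a criterion for strong ergodicity [4]. Faigle and Kern [5] show that $\pi(t)$ concentrates on the optima under (WR) and (EC). This is the route taken in [1]. Chapter 4 shows that it cannot handle arbitrary time-dependent proposals. The spectral method of Holley and Stroock [6] also compares the chain with its equilibrium, and assumes reversibility.

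**Estimates over many steps.** Hajek [7] treats a fixed, irreducible, weakly reversible proposal matrix and temperatures decreasing to zero. He shows that condition (3.5) below is necessary and sufficient for convergence in probability to the optima. His proof estimates how the chain leaves nested "cups" of the cost function. Tsitsiklis [8] characterizes convergent schedules for chains whose transition probabilities are known only in order of magnitude, by estimating their multi-step transition probabilities. His framework allows time-varying proposals, and his is the closest earlier result. Catoni [9] presents the related theory of cycle decompositions.

**Recurrence orders.** Connors and Kumar [10] attach orders of recurrence to states and transitions, and show that these orders balance across cuts. From the balance equations they determine when an optimum is hit almost surely. Niemiro and Pokarowski [11] use such orders to describe the tail events of the chain.

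## 2.2 Sources of the Present Argument

The comparison of the two directions across a cut is central to [10]. Truncated sums with geometric weights, arranged so that each of a family of nested cuts outweighs the next, appear in the work of Hendrickx and Tsitsiklis on consensus [12, Lemma 2]. Our ordering of the states is Prim's greedy rule [13], and the use of one-step drift goes back to Foster [14].

In view of [7, 8], we do not claim the convergence criterion as new. The contribution is the proof, and specifically the function (3.2), which we have not found in earlier work. It replaces the stationary distributions, exit-time estimates and recurrence orders of the proofs above by a calculation involving a single transition.

# Chapter 3. GO-POLARS with Cooling and its Convergence

## 3.1 Set-up

The model is that of [1, Sections 3.2 and 3.4]. It consists of:

1. A finite set $S$ with costs $c_i$, and the set $S^*$ of states of least cost. Subtracting a constant, we take $c_i=0$ on $S^*$, so that $c_i>0$ elsewhere.
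2. A strongly connected directed graph $G$ on $S$. The *height* of an edge $(i,j)$ is $\max(c_i,c_j)$.
3. Stochastic proposal matrices $\mathbf A(t)=(a_{ij}(t))$, $t\ge0$. For $i\ne j$, we have $a_{ij}(t)>0$ exactly when $(i,j)$ is an edge of $G$.
4. A *Cooling Schedule*, that is, a positive non-increasing sequence $T_t\to0$. We write $q_t=e^{-1/T_t}$, so that $q_t\in(0,1)$ and $q_t\downarrow0$.

With the Metropolis acceptance rule, the chain $(X_t)$ has transition matrices $P(t)$ given by

$$p_{ij}(t)=a_{ij}(t)\,q_t^{\max(c_i,c_j)-c_i}\qquad(i\ne j),\tag{3.1}$$

with the remaining mass on the diagonal. Put $P(t_1,t_2)=P(t_1)\cdots P(t_2-1)$.

**Definition 3.1.** *Weak reversibility* (WR) holds if, for every $h$, each connected component of the subgraph of $G$ induced on $\{i:c_i\le h\}$ is strongly connected.

**Definition 3.2.** The *$\varepsilon$-condition* (EC) holds if there is $\varepsilon\in(0,1]$ with $a_{ij}(t)\ge\varepsilon$ for all $t$ and all edges $(i,j)$ with $i\neq j$.

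**Definition 3.3.** The *critical depth* $d^*$ is the least $d\ge0$ such that every state $i$ has a path to $S^*$ on which no cost exceeds $c_i+d$. In particular, $d^*\le\max c-\min c$.

## 3.2 Convergence Results

We first order the states, then prove the one-step inequality, and finally apply it by induction.

**Proposition 3.4.** *Assume (WR). The states of $S\setminus S^*$ can be labelled $1,\dots,n$, and numbers $e_1,\dots,e_n$ chosen, so that each set $B_m=\{m,\dots,n\}$, $1\le m\le n$, has the following properties.*

*(a) Some edge of height $e_m$ leads from $m$ out of $B_m$.*

*(b) Every edge leaving or entering $B_m$ has height at least $e_m$.*

*Proof.* Start with $B_1=S\setminus S^*$. If $B_m$ is non-empty, some edge leaves it, since $G$ is strongly connected. Choose a lowest such edge, label its starting point $m$, call its height $e_m$, and put $B_{m+1}=B_m\setminus\{m\}$.

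It remains to check (b) for an edge $(i,j)$ entering $B_m$. By (WR), there is a path from $j$ back to $i$ on which no cost exceeds $\max(c_i,c_j)$. One of its edges leaves $B_m$, so $\max(c_i,c_j)\ge e_m$. □

Set $B_{n+1}=\emptyset$. For $1\le k\le n$, let

$$h_k=\max_{1\le m\le k}e_m,\qquad d_k=\max_{1\le i\le k}(h_i-c_i).$$

Then $0\le d_k<h_k$, because $0<c_i\le e_i\le h_i\le h_k$ for $1\le i\le k$. Also $d_k\le d^*$, because a path from $i$ to $S^*$ leaves each of $B_1,\dots,B_i$ and so meets a cost of at least $h_i$.

**Proposition 3.5.** *Assume (WR) and (EC). Fix $k\in\{1,\dots,n\}$, let $\theta=\varepsilon/3$, and define*

$$V_t=\sum_{m=1}^k\theta^m\,q_t^{\,h_k-e_m}\,\mathbf 1_{B_m},\qquad \lambda_t=\theta^{k+1}q_t^{\,d_k}.\tag{3.2}$$

*Then, pointwise on $S$, we have $\theta^k\mathbf 1_{B_k}\le V_{t+1}\le V_t\le1$ and*

$$P(t)V_t-V_t\le-\lambda_tV_t+\lambda_t\mathbf 1_{B_{k+1}}+q_t^{\,h_k}.\tag{3.3}$$

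*Proof.* The exponents $h_k-e_m$ are non-negative and one of them is zero. Since $q_{t+1}\le q_t<1$ and $\sum_{m\ge1}\theta^m\le1$, the bounds on $V_t$ follow.

Write $q=q_t$ and $\Delta f=P(t)f-f$. For $i\notin B_m$, the number $\Delta\mathbf 1_{B_m}(i)$ is the probability of stepping from $i$ into $B_m$. For $i\in B_m$, it is minus the probability of stepping out. Hence (3.1), Proposition 3.4 and (EC) give

$$q^{-e_m}\,\Delta\mathbf 1_{B_m}(i)\le
\begin{cases}
q^{-c_i}&\text{if } i\notin B_m,\\
-\varepsilon\, q^{-c_i}&\text{if } i=m,\\
0&\text{if } i\in B_{m+1}.
\end{cases}\tag{3.4}$$

Multiply by $\theta^mq^{h_k}$ and sum over $m\le k$. There are three cases.

- If $i\in S^*$, then $\Delta V_t(i)\le q^{h_k}$ and $V_t(i)=0$.
- If $i\in B_{k+1}$, then $\Delta V_t(i)\le0\le-\lambda_tV_t(i)+\lambda_t$.
- If $1\le i\le k$, then $\varepsilon\theta^i=3\theta^{i+1}$ and $\sum_{m>i}\theta^m\le2\theta^{i+1}$, so
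$$\Delta V_t(i)\le-\theta^{i+1}q^{h_k-c_i}\le-\lambda_t\,q^{h_k-h_i}\le-\lambda_tV_t(i).$$
The second inequality uses $i\le k$ and $h_i-c_i\le d_k$. The third holds because only terms with $m\le i$ contribute to $V_t(i)$, and these have $e_m\le h_i$.

In each case (3.3) follows. □

**Theorem 3.6.** *In the set-up of Section 3.1, assume (WR) and (EC), and let the Cooling Schedule satisfy*

$$\sum_{t}e^{-d^*/T_t}=\infty.\tag{3.5}$$

*One such schedule is $T_t=\gamma/\log(t+2)$, for any positive $\gamma\ge d^*$. Then $\Pr(X_t\in S^*)\to1$ from every starting time and state.*

*If the global optimum is unique, the chain is strongly ergodic: for every $t_1$,*

$$\lim_{t_2\to\infty}\ \sup_v\ \|vP(t_1,t_2)-\mathbf e^*\|_1=0,$$

*where $v$ ranges over probability vectors and $\mathbf e^*$ is the point mass at the optimum.*

*Proof.* Fix the starting time and state. We show that $\Pr(X_t\in B_k)\to0$ by downward induction on $k$. This is trivial for $B_{n+1}=\emptyset$.

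Suppose it holds for $B_{k+1}$. Take $V_t,\lambda_t$ from (3.2) and put $y_t=\mathbb E\,V_t(X_t)\in[0,1]$. Taking expectations in (3.3) and using $V_{t+1}\le V_t$, we get

$$y_{t+1}\le(1-\lambda_t)y_t+\lambda_t\eta_t,\qquad
\eta_t=\Pr(X_t\in B_{k+1})+\theta^{-k-1}q_t^{\,h_k-d_k}.$$

Here $\eta_t\to0$, since $d_k<h_k$. Also $0<\lambda_t<1$ and $\sum_t\lambda_t=\infty$, by $0\le d_k\le d^*$ and (3.5). Given $\delta>0$, choose $s$ with $\eta_t\le\delta$ for all $t\ge s$. For these $t$ we have $y_{t+1}-\delta\le(1-\lambda_t)(y_t-\delta)$, so

$$y_t-\delta\le\prod_{u=s}^{t-1}(1-\lambda_u)\longrightarrow0.$$

Thus $y_t\to0$, and $\Pr(X_t\in B_k)\le\theta^{-k}y_t\to0$. This completes the induction, and the case $k=1$ is the first assertion.

If the optimum is unique, then

$$\|vP(t_1,t_2)-\mathbf e^*\|_1\le2\max_{i\in S}\Pr(X_{t_2}\notin S^*\mid X_{t_1}=i).$$

The right side does not depend on $v$, and it tends to zero because $S$ is finite. □

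Theorem 3.6 contains Theorem 3.19 of [1].

## 3.3 Two Consequences

**The logarithmic schedule of [1] needs no slowing.** That schedule is $T_t=\gamma/\log(t+t_0+1)$, with $t_0\ge1$ and $\gamma\ge rL$. Here $L$ is the largest change of cost along an edge, and some vertex $z$ is reachable from every vertex in at most $r$ steps. So each state $i$ reaches $z$ through costs at most $c_i+rL$, and an optimum reaches $z$ through costs at most $rL$. By (WR), $z$ also reaches that optimum through costs at most $rL$. Hence $d^*\le rL$, and (3.5) holds.

**The proposals may depend on the past.** The quantities $V_t$ and $\lambda_t$ depend on the proposals only through $G$ and $\varepsilon$. Suppose that $\mathbf A(t)$ is chosen from the history up to time $t$, always with the same $G$ and $\varepsilon$, and that the schedule remains deterministic. Applying (3.3) conditionally on that history gives the same recursion for $y_t$. So $\Pr(X_t\in S^*)\to1$ still holds under (WR) and (3.5).

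# Chapter 4. A Worked Example

Let $S=\{0,1,2\}$, with costs $c_0=0$, $c_1=2$ and $c_2=1$. States $0$ and $2$ always propose state $1$. State $1$ proposes $0$ with probability $\alpha_t$ and otherwise proposes $2$, where $\alpha_t=1/2$ for even $t$ and $\alpha_t=1/3$ for odd $t$. Then (WR) holds, (EC) holds with $\varepsilon=1/3$, and $d^*=1$.

## 4.1 One-step Behavior

The labels agree with Proposition 3.4, and $e_1=e_2=2$. For $k=2$ and $\theta=1/9$,

$$V_t=(0,\ \theta,\ \theta+\theta^2),\qquad
\Delta V_t=\bigl(\theta q_t^2,\ \ -\alpha_t\theta+(1-\alpha_t)\theta^2,\ \ -\theta^2q_t\bigr).$$

The decrease at the local minimum, of order $q_t$, outweighs the increase at the optimum, of order $q_t^2$. When $\sum_t q_t=\infty$, this step of the induction shows that the probability of state $2$ vanishes. The step $k=1$ then does the same for state $1$.

## 4.2 Behavior of the Stationary Distributions

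By detailed balance, the stationary distribution $\pi(t)$ of $P(t)$ is proportional to

$$\bigl(\alpha_t,\ q_t^2,\ (1-\alpha_t)q_t\bigr).$$

Thus $\pi_2(t)\le q_t$ for even $t$, while $\pi_2(t)=(2-o(1))q_t$ for odd $t$. Since $q_t$ is non-increasing, $\pi_2(t)-\pi_2(t+1)\ge q_t/2$ for all large odd $t$. Therefore the condition

$$\sum_t\|\pi(t+1)-\pi(t)\|_1<\infty\tag{4.1}$$

forces $q_t$ to be summable over odd $t$, and hence, by monotonicity, over all $t$. But then the chain started at state $2$ stays there forever with probability $\prod_t(1-q_t)>0$.

So in this example no Cooling Schedule both satisfies (4.1) and gives convergence to the optimum from every state. The proof in [1] seeks (4.1) by holding the temperature constant over blocks of time. That holds $\pi(t)$ constant on each block if the proposals depend on the temperature alone, but it need not do so for general $\mathbf A(t)$. Theorem 3.6 shows that the theorem of [1] is nevertheless true as stated.

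# Chapter 5. Conclusions and Future Studies

## 5.1 Summary of Results

The main theorem of [1] follows from a greedy ordering, the inequality (3.3) and a scalar recursion. The proof supplies an explicit schedule that requires only an upper bound on the range of the cost. For constant proposals, it is also a proof of the sufficiency half of Hajek's theorem.

## 5.2 Limitations and Further Study

We have not reproved the necessity half of Hajek's theorem, which shows that (3.5) cannot be weakened even for constant proposals. The factor $\theta^{k+1}$ can be exponentially small in the number of states, so the argument gives poor finite-time bounds. As in [1], the state space is finite and the graph is fixed. Continuous domains, and step sizes that shrink the neighbourhoods over time, are not covered.
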